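# Removing Aliasing from Group-Theoretic Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group-theoretic partial matrix multiplication lets three index sets violate the triple product property and zeroes the entries responsible for the resulting errors, called aliasing. We show that the aliasing can be removed with no asymptotic loss, provided that one may take powers of the group and add an abelian factor. A partial product with $f$ terms in $G$ yields about $|H|$ independent full products, each with about $f^N$ terms, in $G^N\times H$ for an abelian group $H$. Every bound on the exponent of matrix multiplication obtained from covered aliasing is therefore also obtained from the triple product property in a wreath product. The conversion extends to all cancellation-free embeddings, and to uncovered aliasing that never moves backward in the inner index. We also bound what any aliasing can achieve in a fixed group when all outputs are kept.

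## 1 Introduction

Since Strassen's algorithm [13], a central problem of algebraic complexity has been to determine the least $\omega$ such that two $n\times n$ complex matrices can be multiplied in $n^{\omega+o(1)}$ operations. For decades the bound stayed near the value $2.38$ of Coppersmith and Winograd [9]. In 2026, OpenAI [11] obtained $\omega\le 9/4$, and a matching lower bound has since been announced (see [6]). None of our proofs depends on either result.

Cohn and Umans [8] proposed multiplying matrices inside a group algebra. For a finite group $G$ with character degrees $d_i$, write
$$D_\tau(G)=\sum_i d_i^\tau .$$
They proved that if $S,T,U\subseteq G$ have the *triple product property*, then
$$(|S||T||U|)^{\omega/3}\le D_\omega(G). \tag{1}$$

Bowen, Chen, Orem and van Schaardenburg [5] dropped this property. They zeroed enough input entries to suppress every incorrect term, and used Schönhage's theorem on partial matrix multiplication [12] to show that $f^{\omega/3}\le D_\omega(G)$, where $f$ counts the surviving terms. This improved a bound of [7] from $2.9088$ to $2.9084$, and they suggested that aliasing might lead further than the triple product property. Schönhage's proof fills in the zeros by general linear maps, so it does not produce index sets in any group.

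We show that such index sets nevertheless exist. Theorem 3.4 states that for every $\varepsilon>0$ there are an integer $N$ and an abelian group $H$, of order at most $(e^{\varepsilon}f)^N$, such that $G^N\times H$ simultaneously realizes
$$\text{at least } e^{-\varepsilon N}|H| \text{ full products, each with at least } (e^{-\varepsilon}f)^N \text{ terms.}$$
The auxiliary group pays for itself, since it returns about one product for each of its elements. Theorem 3.6 then gives a single triple in a wreath product that proves the same bound on $\omega$.

The conversion applies beyond the setting of [5]. An aliasing term multiplies an entry in column $j$ of the left matrix by an entry in row $j'$ of the right matrix. Only the terms with $j>j'$ have to be suppressed. Those with $j<j'$ cost nothing, however many there are, and if $a$ aliasing terms have $j=j'$, then
$$\left(\frac{f^2}{f+a}\right)^{\omega/3}\le D_\omega(G). \tag{2}$$
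We have not been able to prove the corresponding inequality when uncovered aliasing runs in both directions.

The closest earlier work is the separation lemma of [11, Proposition 3.1], which turns tensors sharing one leg into a direct sum while gaining a dot product. It is developed further in [1, 10]. **That idea is the basis of our induction**, and the numerical inequality (2) can also be derived from it. Those papers work with tensor degenerations. Our contribution is to carry out the conversion with index sets in groups, and to apply it to aliasing. For this we use Behrend's spheres [2], in the form in which Beker [3] used them for skew corners. The passage to wreath products is due to Cohn, Kleinberg, Szegedy and Umans [7].

## 2 Partial Multiplication and Patterns

We first recall the setting of [5]. We then introduce a more flexible way to count the useful terms of a group product.

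### 2.1 Three Kinds of Aliasing

Let $S=\{s_i\}$, $T=\{t_j\}$ and $U=\{u_k\}$ be ordered subsets of a finite group $G$. Let $I$ and $J$ be sets of positions that are zeroed in the left and right factor matrices. We also allow a set $K$ of output positions to be discarded. In [5], $K$ is empty.

**Definition 2.1.** A *term* is a triple $((i,j),(j',k),(i',k'))$ with $(i,j)\notin I$, $(j',k)\notin J$, $(i',k')\notin K$, and
$$s_i^{-1}t_j\,t_{j'}^{-1}u_k=s_{i'}^{-1}u_{k'} .$$
It is *true* if $i=i'$, $j=j'$ and $k=k'$. Otherwise it is an *aliasing term*, and we call it *forward*, *level* or *backward* according as $j<j'$, $j=j'$ or $j>j'$. The number of true terms is denoted by $f$.

The triple product property says that there are no aliasing terms when $I$, $J$ and $K$ are empty. The sets $I,J$ *cover* the aliasing, in the sense of [5], if there are no aliasing terms when $K$ is empty.

**Example 2.2.** In [5, Example 2.10], a $2\times4$ matrix is multiplied by a $4\times 2$ matrix in the dihedral group of order $12$. Every aliasing term has $j=4$ and $j'=3$, and the covers shown there leave $12$ true terms. If we exchange the last two elements of $T$, all the aliasing becomes forward. Inequality (2) then holds with all $16$ true terms and $a=0$.

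### 2.2 Certificates

A *pattern* in $G$ is a triple $P=(X,Y,Z)$ of subsets of $G$. A *solution* of $P$ is a triple $(x,y,z)\in X\times Y\times Z$ with $xyz=1$.

**Definition 2.3.** A pattern *certifies* a positive integer $F$ if this follows from finitely many applications of the following rules.

1. A pattern with a solution certifies $1$.
2. If $(X,Y,Z)$ certifies $F$, then so do $(Y,Z,X)$ and every pattern obtained by enlarging $X$, $Y$ or $Z$.
3. Suppose that $(X_j,Y_j,Z)$ certifies $F_j$ for $1\le j\le m$, and that $(X_j,Y_{j'},Z)$ has no solution whenever $j>j'$. Then $(\bigcup_jX_j,\bigcup_jY_j,Z)$ certifies $F_1+\dots+F_m$.

We say that $G$ certifies $F$ if some pattern in $G$ does.

We call an application of the third rule a *splitting along $(X,Y)$*. By the second rule, we may also split along $(Y,Z)$ or $(Z,X)$. Pieces with no solution are left out.

**Lemma 2.4.** *If exactly $F\ge1$ elements of $Z$ occur in solutions of $(X,Y,Z)$, then this pattern certifies $F$.*

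*Proof.* List $X$ as $x_1,x_2,\dots$. Let $Z_i$ consist of the elements of $Z$ that occur in a solution with $x_i$ but with no earlier element of $X$. There is no solution using $Z_i$ and $x_{i'}$ when $i>i'$. We may therefore split along $(Z,X)$ into the pieces $(\{x_i\},Y,Z_i)$.

In such a piece, the equation $x_iyz=1$ matches $Z_i$ bijectively with a subset of $Y$. Splitting along $(Y,Z)$ into matched pairs shows that the piece certifies $|Z_i|$. Finally, $\sum_i|Z_i|=F$. ∎

**Proposition 2.5.** *Suppose that $S,T,U,I,J,K$ give $f\ge1$ true terms, $a$ level aliasing terms, and no backward terms. Then $G$ certifies an integer $F$ with*
$$\frac{f^2}{f+a}\le F\le f .$$
*In particular, if $I,J$ cover the aliasing, then $G$ certifies $f$.*

*Proof.* Put
$$X_j=\{s_i^{-1}t_j:(i,j)\notin I\},\quad Y_j=\{t_j^{-1}u_k:(j,k)\notin J\},\quad Z=\{u_k^{-1}s_i:(i,k)\notin K\}.$$
A solution of $(X_j,Y_{j'},Z)$ with $j>j'$ would give a backward term, so we may split along $(X,Y)$.

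Let $n_{j,z}$ count the true terms with inner index $j$ and $u_k^{-1}s_i=z$. Let $F$ be the number of pairs $(j,z)$ with $n_{j,z}>0$. Apply Lemma 2.4 to $(X_j,Y_j,\{z:n_{j,z}>0\})$ for each $j$, enlarge the third set to $Z$, and add. This shows that $G$ certifies $F$. Clearly $F\le f$.

Take an ordered pair of true terms counted by the same $n_{j,z}$. The inputs of the first and the output of the second form a term with $j=j'$, and this term determines the pair. Hence $\sum n_{j,z}^2\le f+a$. Since $\sum n_{j,z}=f$, the Cauchy–Schwarz inequality gives $f^2\le F(f+a)$. ∎

One may also spread each matrix entry over many group elements with positive weights, and read each output as a positive combination of coefficients. We call such an embedding *cancellation-free*. It computes only true terms exactly when its supports, with the output supports inverted, satisfy the hypothesis below.

**Proposition 2.6.** *Let $X_{ij},Y_{jk},Z_{ik}\subseteq G$. Suppose that $(X_{ij},Y_{j'k},Z_{i'k'})$ has a solution only if $i=i'$, $j=j'$ and $k=k'$. If $(X_{ij},Y_{jk},Z_{ik})$ has a solution for $f\ge1$ triples $(i,j,k)$, then $G$ certifies $f$.*

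*Proof.* Start with the unions of the three families. Split along $(X,Y)$ according to $j$, then along $(Z,X)$ according to $i$, and then along $(Y,Z)$ according to $k$. The hypothesis permits each splitting, and $f$ of the final pieces have a solution. ∎

## 3 From Partial to Full Multiplication

This section converts a certificate into independent full products, and then into a single triple with the triple product property.

### 3.1 Simultaneous Products

**Definition 3.1.** A *family of size $k$ and volume $v$* in a pattern $(X,Y,Z)$ consists of triples of sets $(S_r,T_r,U_r)$, for $1\le r\le k$, with the following properties.

1. For every $r$ we have $|S_r||T_r||U_r|=v$ and
$$S_r^{-1}T_r\subseteq X,\qquad T_r^{-1}U_r\subseteq Y,\qquad U_r^{-1}S_r\subseteq Z .$$
2. If $(s,t)\in S_r\times T_r$, $(t',u)\in T_{r'}\times U_{r'}$ and $(u',s')\in U_{r''}\times S_{r''}$ satisfy
$$(s^{-1}t)(t'^{-1}u)(u'^{-1}s')=1, \tag{3}$$
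then $r=r'=r''$, $s=s'$, $t=t'$ and $u=u'$.

The second condition is the simultaneous triple product property of [7]. Families in two patterns give a family in their Cartesian product, because (3) can be checked in each coordinate. Sizes and volumes multiply. For a group $H$, we write $P\times H$ for the product of $P$ with the pattern $(H,H,H)$.

The pieces of a splitting may share their third set. The next lemma supplies extra coordinates that separate them.

**Lemma 3.2.** *For each $d\ge3$ there is a constant $C_d$ with the following property. For every $M\ge1$ there is an abelian group $H$ of order at most $C_dM^{d/(d-2)}$, with elements $\gamma_1,\dots,\gamma_M$ and subsets $E_1,\dots,E_M$ of size $M$, such that*
$$\delta-\delta'+\gamma_h-\gamma_g=0,\quad \delta,\delta'\in E_h
\qquad\Longrightarrow\qquad g=h,\quad \delta=\delta'.$$

*Proof.* Let $q=\lceil(dM)^{1/(d-2)}\rceil$ and $B=\{0,\dots,q-1\}^d$. Inner products of vectors in $B$ take at most $dq^2$ values, and $q^d/(dq^2)\ge M$. We can therefore choose distinct $\gamma_1,\dots,\gamma_M\in B$ of the same Euclidean length. For each $h$ we can also choose $E_h\subseteq B$ of size $M$ on which $\delta\mapsto\langle\delta,\gamma_h\rangle$ is constant.

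Let $H=(\mathbb Z/2q\mathbb Z)^d$, whose order is at most $4^d(dM)^{d/(d-2)}$. Every coordinate of $\delta-\delta'+\gamma_h-\gamma_g$ has absolute value less than $2q$. If this vector vanishes in $H$, it therefore vanishes in $\mathbb Z^d$. Since $\delta-\delta'$ is orthogonal to $\gamma_h$, we then have
$$\|\gamma_g\|^2=\|\gamma_h\|^2+\|\delta-\delta'\|^2 .$$
Thus $\delta=\delta'$, and so $g=h$. ∎

**Lemma 3.3.** *Let $(X_h,Y_h,Z)$, for $1\le h\le M$, be patterns in one group, each containing a family of size $k$ and volume $v$. Suppose that $(X_h,Y_{h'},Z)$ has no solution when $h\ne h'$. With $H$ as in Lemma 3.2, the pattern*
$$\Big(\bigcup_hX_h,\ \bigcup_hY_h,\ Z\Big)\times H$$
*contains a family of size $Mk$ and volume $Mv$.*

*Proof.* Let $(S_{h,r},T_{h,r},U_{h,r})$ be the given triples, and replace them by
$$S_{h,r}\times\{0\},\qquad T_{h,r}\times E_h,\qquad U_{h,r}\times\{\gamma_h\}.$$
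The containments and the volume are immediate.

Suppose that (3) holds, with its three factors coming from $(h,r)$, $(h',r')$ and $(h'',r'')$. The first coordinate is a solution of $(X_h,Y_{h'},Z)$, so $h=h'$. The second coordinate then reads
$$\delta+(\gamma_h-\delta')-\gamma_{h''}=0\qquad\text{with }\delta,\delta'\in E_h .$$
By Lemma 3.2, $h''=h$ and $\delta=\delta'$. All three factors now come from the $h$th given family, which supplies the remaining equalities. ∎

### 3.2 The Conversion Theorem

**Theorem 3.4.** *Suppose that a pattern $P$ in a finite group certifies $F$. For every $\varepsilon>0$ there are an integer $N\ge1$, a finite abelian group $H$, and a family in $P^N\times H$ of size $k$ and volume $v$, such that*
$$k\ge e^{-\varepsilon N}|H|,\qquad v\ge e^{-\varepsilon N}F^N,\qquad |H|\le e^{\varepsilon N}F^N . \tag{4}$$
*The same then holds for every multiple of $N$.*

*Proof.* The last statement follows by taking powers of the family. We prove the first by induction on the derivation in Definition 2.3.

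If $P$ has a solution $(x,y,z)$, take $N=1$, the trivial group $H$, and the single triple $(\{1\},\{x\},\{xy\})$. Enlarging a pattern preserves its families. Rotating a pattern corresponds to replacing each $(S_r,T_r,U_r)$ by $(T_r,U_r,S_r)$. This settles the first two rules.

For the third, let $P_j=(X_j,Y_j,Z)$ certify $F_j$, and let $F=\sum_jF_j$. Fix $\eta>0$ and $d\ge3$. By induction, and by passing to a common multiple, there is one exponent $N_0$ for which every $P_j$ satisfies (4) with $\eta$ in place of $\varepsilon$. For a large integer $\ell$, put
$$N_j=\ell N_0F_j,\qquad N=\sum_jN_j,\qquad Q=\prod_jF_j^{N_j}.$$
Taking products of families, we obtain an abelian group $H_0$ and a family in $\big(\prod_jP_j^{N_j}\big)\times H_0$, of size $k_0$ and volume $v_0$, such that
$$k_0\ge e^{-\eta N}|H_0|,\qquad v_0\ge e^{-\eta N}Q,\qquad |H_0|\le e^{\eta N}Q .$$

Consider the words $h=(h_1,\dots,h_N)$ in which each letter $j$ occurs $N_j$ times. There are $M=N!/\prod_jN_j!$ of them. Since $N_j/N=F_j/F$, Stirling's formula and the multinomial theorem give
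$$e^{-o(N)}F^N\le MQ\le F^N\qquad(\ell\to\infty). \tag{5}$$
For each word $h$, define
$$\mathbf X_h=\prod_{\nu}X_{h_\nu}\times H_0,\qquad
\mathbf Y_h=\prod_{\nu}Y_{h_\nu}\times H_0,\qquad
\mathbf Z=Z^N\times H_0 .$$
After permuting coordinates, each pattern $(\mathbf X_h,\mathbf Y_h,\mathbf Z)$ contains a family of size $k_0$ and volume $v_0$.

If $(\mathbf X_h,\mathbf Y_{h'},\mathbf Z)$ has a solution, then $h_\nu\le h'_\nu$ for every $\nu$. The two words have the same sum of letters, so $h=h'$. Lemma 3.3 therefore applies. It gives an abelian group $H_1$ and a family in $P^N\times H_0\times H_1$ of size $k=Mk_0$ and volume $v=Mv_0$.

Since $M\le F^N$, we have $|H_1|\le ML$, where $L=C_dF^{2N/(d-2)}$. With $H=H_0\times H_1$, it follows from (5) that
$$k\ge e^{-\eta N}L^{-1}|H|,\qquad v\ge e^{-\eta N-o(N)}F^N,\qquad |H|\le e^{\eta N}LF^N .$$
Choosing $\eta$ small, $d$ large, and then $\ell$ large gives (4). ∎

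### 3.3 A Single Triple

The following lemma is from [7]. We include a proof because we need the estimate for every $\tau\ge2$.

**Lemma 3.5.** *Suppose that a finite group $\Lambda$ contains a family of size $k$ and volume $v$, and let $\Gamma=\Lambda\wr\mathrm{Sym}_k$. Then $\Gamma$ has three subsets with the triple product property whose sizes multiply to $(k!)^3v^k$. Moreover, for $\tau\ge2$,*
$$D_\tau(\Gamma)\le(k!)^{\tau-1}D_\tau(\Lambda)^k .$$

*Proof.* View $\Gamma$ as the group of $k\times k$ monomial matrices with entries in $\Lambda$. For $s\in\Gamma$, let $\pi_s(r)$ be the column of the nonzero entry in row $r$. Let $\hat S$ consist of the matrices whose entry in row $r$ lies in $S_r$ for every $r$, and define $\hat T$ and $\hat U$ likewise. Their sizes multiply to $(k!)^3v^k$.

For $s\in\hat S$ and $t\in\hat T$, the matrix $s^{-1}t$ has an entry from $S_r^{-1}T_r$ in position $(\pi_s(r),\pi_t(r))$ for each $r$. Suppose that (3) holds in $\Gamma$. Following the nonzero entries through the product, we find for each $r$ indices $r',r''$ with
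$$\pi_t(r)=\pi_{t'}(r'),\qquad \pi_u(r')=\pi_{u'}(r''),\qquad \pi_{s'}(r'')=\pi_s(r),$$
and the corresponding entries satisfy (3) in $\Lambda$. Hence $r=r'=r''$, and row $r$ of $s,t,u$ equals row $r$ of $s',t',u'$, respectively. This proves the triple product property.

The subgroup $\Lambda^k$ has index $m=k!$. Let $c_{\chi\theta}$ be the multiplicity of an irreducible character $\theta$ of $\Lambda^k$ in an irreducible character $\chi$ of $\Gamma$. Frobenius reciprocity gives $\sum_\chi c_{\chi\theta}\chi(1)=m\theta(1)$. In particular, $\chi(1)\le m\theta(1)$ whenever $c_{\chi\theta}>0$. Therefore
$$D_\tau(\Gamma)=\sum_\theta\theta(1)\sum_\chi c_{\chi\theta}\chi(1)^{\tau-1}
\le\sum_\theta\theta(1)\big(m\theta(1)\big)^{\tau-1}=m^{\tau-1}D_\tau(\Lambda)^k. \qquad ∎$$

Inequality (1) proves $\omega<\tau_0$ when it fails for every exponent in $[\tau_0,3]$. We can now transfer bounds of this form.

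**Theorem 3.6.** *Suppose that $G$ certifies $F$, that $2\le\tau_0\le3$, and that*
$$F^{\tau/3}>D_\tau(G)\qquad\text{for all }\tau\in[\tau_0,3].$$
*Then there is a group $\Gamma=(G^N\times H)\wr\mathrm{Sym}_k$, with $H$ abelian, containing sets $\hat S,\hat T,\hat U$ with the triple product property such that*
$$(|\hat S||\hat T||\hat U|)^{\tau/3}>D_\tau(\Gamma)\qquad\text{for all }\tau\in[\tau_0,3].$$
*The interval may be replaced in both places by any compact subset of $[2,3]$.*

*Proof.* By compactness there is an $\varepsilon>0$ with $F^{\tau/3}\ge e^{3\varepsilon}D_\tau(G)$ for all the exponents under consideration. Apply Theorem 3.4 with $N>1/\varepsilon$, and put $\Lambda=G^N\times H$. Since $D_\tau(\Lambda)=|H|D_\tau(G)^N$, we have
$$kv^{\tau/3}\ge e^{-2\varepsilon N}|H|F^{N\tau/3}>e\,D_\tau(\Lambda).$$
Now apply Lemma 3.5 and the inequality $k!\ge(k/e)^k$:
$$\big((k!)^3v^k\big)^{\tau/3}\ge(k!)^{\tau-1}\left(\frac{kv^{\tau/3}}{e}\right)^k>(k!)^{\tau-1}D_\tau(\Lambda)^k\ge D_\tau(\Gamma). \qquad ∎$$

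**Corollary 3.7.** *If $G$ certifies $F$, then $F^{\omega/3}\le D_\omega(G)$. In particular, (2) holds whenever $f\ge1$ and there are no backward terms.*

*Proof.* Otherwise Theorem 3.6, applied to the set $\{\omega\}$, would contradict (1). The second statement follows from Proposition 2.5. ∎

For covered aliasing, this recovers [5, Theorem 2.12] from (1) alone, without Schönhage's theorem.

## 4 Constructions in Abelian Groups

We illustrate the conversion with two known tensor decompositions. Constructions with the triple product property were known to capture the Coppersmith–Winograd family of bounds, near $2.37$ (see [4]). Both examples give smaller exponents.

### 4.1 A Group of Order Four

Let $G$ be abelian of order $q\ge3$, and let $G^*=G\setminus\{1\}$. Put
$$(X_1,Y_1)=(G^*,\{1\}),\qquad (X_2,Y_2)=(\{1\},G^*),\qquad Z=G^* .$$
These are the two blocks of Strassen's tensor [14]. The pattern $(X_2,Y_1,Z)$ has no solution, and each block certifies $q-1$ by Lemma 2.4. Hence $G$ certifies $2(q-1)$.

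For $q=4$ we have $3\log4/\log6<2.3212$. Theorem 3.6 thus gives a triple with the triple product property that proves $\omega<2.3212$.

### 4.2 Cyclic Groups

We next use the three-sector decomposition of polynomial multiplication from [11]. Write the group law additively, and let $[a,b)$ denote an interval of integers. Let $P(p,q)$ be the pattern in $\mathbb Z$ with
$$X=[0,p),\qquad Y=[0,q),\qquad Z=-(X+Y).$$
Reduction modulo $p+q-1$ preserves its solutions and creates no new ones. In an abelian group, certificates are preserved by negation and by translations whose sum is zero. They are also preserved by exchanging two of the three sets, after reversing the order of each splitting.

Suppose that $P(p,q)$ certifies $F$. Divide the second and third sets of $P(p,3q+p-1)$ as follows.

| piece | $Y_j$ | $-Z_j$ |
|---|---|---|
| $1$ | $[q,\ 2q+p-1)$ | $[q+p-1,\ 2q+p-1)$ |
| $2$ | $[0,\ q)$ | $[0,\ q+p-1)$ |
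| $3$ | $[2q+p-1,\ 3q+p-1)$ | $[2q+p-1,\ 3q+2p-2)$ |

For $j=2,3$ we have $X+Y_j=-Z_j$. The sets $Z_j$ are disjoint, so this is a splitting along $(Y,Z)$, and pieces $2$ and $3$ are translates of $P(p,q)$. In piece $1$ we have $|Z_1|=q$ and $X+Z_1=-Y_1$, so it is a translate of $P(p,q)$ with two sets exchanged. Therefore $P(p,3q+p-1)$ certifies $3F$.

Put $p_0=p_1=1$ and $p_{n+1}=p_n+3p_{n-1}-1$. By induction, exchanging the first two sets at each step, $P(p_n,p_{n+1})$ certifies $3^n$. This pattern lies in a cyclic group of order $O(r^n)$, where $r=(1+\sqrt{13})/2$. Since $3\log r/\log3<2.278$, Theorem 3.6 gives a triple with the triple product property that proves $\omega<2.278$.

## 5 The Limits of Aliasing in a Fixed Group

The certificates of Section 4 cannot come from the original model of [5], in which every output is kept. In that model there is a bound valid for all aliasing, including backward terms.

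**Theorem 5.1.** *Let $S,T,U\subseteq G$ and $I,J$ be arbitrary, and let $K$ be empty. If there are $f\ge1$ true terms and $g$ terms in all, then*
$$\frac{f^2}{g}\le D_4(G).$$

*Proof.* Identify each true term with its triple $(i,j,k)$, and form an $f\times f$ matrix $B$ indexed by these triples. The entry in row $(i,j,k)$ and column $(i',j',k')$ is $1$ if
$$(s_i^{-1}t_j)\,(t_{j'}^{-1}u_{k'})\,(u_k^{-1})\,(s_{i'})=1, \tag{6}$$
and is $0$ otherwise. The diagonal entries are all $1$.

Because $K$ is empty, each nonzero entry gives a term $((i,j),(j',k'),(i',k))$, and different entries give different terms. Hence
$$\operatorname{rank}B\ge\frac{(\operatorname{tr}B)^2}{\|B\|_F^2}\ge\frac{f^2}{g}.$$

For the upper bound, recall that the indicator of $w=1$ is $|G|^{-1}\sum_\rho d_\rho\operatorname{tr}\rho(w)$, summed over the irreducible representations. The four factors in (6) depend alternately on the row and on the column. Expanding the trace of their product gives $d_\rho^4$ summands, each a function of the row times a function of the column. Thus $\operatorname{rank}B\le\sum_\rho d_\rho^4$. ∎

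For abelian $G$, this gives $f^2/g\le|G|$. No cover in the sense of [5] can therefore prove $\omega<3$ in an abelian group.

The group $G=C_n^3\wr\mathrm{Sym}_2$ of [5, Section 4] has character degrees at most $2$, so $D_4(G)\le4|G|=8n^6$. The triple of [7] already has $8n^3(n-1)^3$ terms. No choice of index sets and cover in this group improves that count by a factor greater than $(n/(n-1))^3$.

## 6 Conclusion

Covered aliasing, forward and level aliasing, and cancellation-free embeddings can all be converted into the triple product property. Within any class of groups closed under powers, products with abelian groups, and wreath products with symmetric groups, the inequalities above prove no bound that the original method of Cohn and Umans cannot. Their advantage is that the constructions can be much smaller and simpler, as Section 4 shows.

The main question left open is whether $(f^2/g)^{\omega/3}\le D_\omega(G)$ holds for arbitrary uncovered aliasing, with $g$ counting all terms. Our proof uses the absence of backward terms to force $h=h'$ in Theorem 3.4, and we know no substitute for that step.
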